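# REGULARITY OF CONVEX ENVELOPES AND CONVEX HULLS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the optimal regularity of convex hulls and convex envelopes is established on every smooth finite dimensional Hadamard manifold. First, iterated midpoints of points in a compact set are shown to satisfy a second order estimate which does not depend on the number of iterations. Then, three regularity theorems are deduced. The closed convex hull of a closed embedded $C^{1,1}$ hypersurface has $C^{1,1}$ boundary. The convex envelope of a locally $C^{1,1}$ function of at least linear growth is locally $C^{1,1}$. The convex envelope of $C^{1,1}$ boundary values on a bounded smooth convex domain with positive principal curvatures is locally $C^{1,1}$ in the interior. Moreover, in dimension three, if the closed convex hull of a compact set has interior points, then its boundary is locally $C^{1,1}$ away from the segments joining points of the set. An example shows that bounds on the sectional curvature do not suffice to control the estimate for hulls.

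*Key words and phrases.* Hadamard manifolds, Convex envelope, Convex hull, Lower semicontinuous functions, Homogeneous Monge–Ampère equation.

*2020 Mathematics Subject Classification:* 53C20, 52A55, 49J52, 35J96.

## 1. INTRODUCTION

The subject of this paper is the smoothness of the largest lower semicontinuous convex function below a given function, and of the smallest closed convex set containing a given set. In $\mathbb R^n$ this is well understood. Griewank and Rabier [8], Benoist and Hiriart-Urruty [3], and Kirchheim and Kristensen [11] proved that, under growth conditions, convex envelopes inherit differentiability, and $C^{1,\alpha}$ regularity is inherited as well. For envelopes of boundary values, interior $C^{1,1}$ regularity is due to Trudinger and Urbas [18]; see [15] for the $C^{1,\alpha}$ case. The hull of two disjoint discs shows that $C^2$ regularity cannot be expected.

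On Hadamard manifolds, Hosseini [9] characterized lower semicontinuous convex functions by the monotonicity of their subdifferentials. The last section of [9] points out that methods for monotone vector fields are therefore unavailable for nonconvex functions. The convex envelope is the canonical way to associate a monotone field with such a function. It is natural to ask whether this field is single-valued and locally Lipschitz when the function is smooth.

The same question for sets arises in the study of total curvature and the isoperimetric inequality. There Kleiner [12] and Ghomi and Spruck [7] work with outer parallel hypersurfaces of the hull, which are known to be $C^{1,1}$. First order regularity of the hull itself was studied by Borbély [5] and by Ghomi, Hoisington, Raffaelli and Stavroulakis [6]. To our knowledge, no Hölder estimate for its normal has been available on general Hadamard manifolds.

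The Euclidean proofs use translations, affine functions or Carathéodory's theorem, and a general Hadamard manifold has none of these. Indeed, Lytchak and Petrunin [14] showed that, for a generic metric in dimension at least three, the convex hull of three points not on a geodesic is not closed. Thus the closed hull is not reached by joining points finitely many times.

We overcome this by an estimate which is uniform in the number of joins (Theorem 2.3). It gives the following results on every Hadamard manifold, for $0\le\alpha\le1$.

- The closed convex hull of a closed embedded $C^{1,\alpha}$ hypersurface has $C^{1,\alpha}$ boundary (Theorem 3.2). The new cases here are $\alpha>0$.
- The convex envelope of a locally $C^{1,\alpha}$ function of at least linear growth is locally $C^{1,\alpha}$ (Theorem 3.3).
- The convex envelope of $C^{1,\alpha}$ boundary values on a bounded smooth convex domain with positive principal curvatures is locally $C^{1,\alpha}$ in the interior (Theorem 3.4).
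- In dimension three, if the closed convex hull of an arbitrary compact set has interior points, then its boundary is locally $C^{1,1}$ away from the segments joining points of the set (Theorem 3.5).

Iterated midpoints are discrete martingales, and several of our tools come from probability. Manifold-valued martingales with prescribed terminal value were studied by Kendall [10] and Picard [16], and their differentiable dependence on parameters by Arnaudon [1]. The maps $Q_j$ below are a discrete form of damped parallel transport; see [2]. Varying the probability together with the path is an idea from Krylov's work on degenerate Bellman equations [13]. No result from these papers is needed in the proofs.

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, that is, a complete simply connected $C^\infty$ Riemannian manifold of nonpositive sectional curvature. Its curvature tensor is $R$. We write $d_S$ for the distance to a set $S$ and $\operatorname{clconv}S$ for its closed convex hull. The class $C^{1,0}$ means $C^1$. The letters $c$ and $\Lambda$ denote positive constants which may change from line to line.

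We use the following standard facts; see [4, 17, 19]. The map $\exp_x$ is a diffeomorphism with $1$-Lipschitz inverse. The norm of a Jacobi field is convex, and so is $d_C$ for a closed convex set $C$. Along a geodesic $\gamma$, the second derivative of $d(o,\gamma)^2$ is at least $2|\gamma'|^2$. A convex function is locally Lipschitz in the interior of its domain. Finally, $M\times\mathbb R$ is again a Hadamard manifold.

**Definition 1.1.** *Let $f:M\to(-\infty,+\infty]$ be proper and bounded from below. The convex envelope of $f$ is the largest lower semicontinuous convex function $u\le f$.*

The closed convex hull of $\operatorname{epi}f$ is invariant under upward translations, so it is an epigraph. Therefore
$$\operatorname{epi}u=\operatorname{clconv}(\operatorname{epi}f).\tag{1.1}$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. It is *of class* $\alpha\in(0,1]$ if $\omega(t)=O(t^{1+\alpha})$ as $t\to0$, and of class $0$ if $\omega(t)=o(t)$. We put
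$$\omega_\Lambda(t):=\omega(\Lambda t)+\Lambda t^2 .$$
If $\omega$ is of class $\alpha$, then so is $\omega_\Lambda$.

**Definition 1.2.** *A closed set $C\subset M$ is $(k,\omega)$-flat at $x\in C$ if there is a $k$-dimensional subspace $V\subset T_xM$ such that*
$$d_C(\exp_xh)\le\omega(|h|)\qquad\text{for all }h\in V.$$

For fixed $k$ and $\omega$, the set of such points is closed. If $C$ contains a compact $k$-dimensional $C^{1,\alpha}$ submanifold without boundary, then $C$ is $(k,\omega)$-flat at all points of that submanifold, for a single modulus of class $\alpha$.

**Lemma 1.3.** *Let $C$ be closed and convex with nonempty interior, let $U$ be relatively open in $\partial C$, and let $\omega$ be of class $\alpha$. If $C$ is $(n-1,\omega)$-flat at every point of $U$, then $U$ is a locally $C^{1,\alpha}$ hypersurface.*

*Proof.* Every $x\in\partial C$ has a unit normal $\nu$, that is, $\langle\nu,\exp_x^{-1}y\rangle\le0$ for all $y\in C$. To obtain one, project onto $C$ a sequence of exterior points tending to $x$. Let $x\in U$ and let $V$ be as in Definition 1.2. Since $\exp_x^{-1}$ is $1$-Lipschitz, $\langle\nu,h\rangle\le\omega(|h|)$ on $V$. Hence $V=\nu^\perp$. As $C$ has interior points, the normal is unique, and therefore continuous on $U$.

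Take normal coordinates centered at an interior point of $C$, and work near a point of $U$. Let $N_x$ be the Euclidean unit vector representing a positive multiple of the covector $\langle\nu,\cdot\rangle$. Since $\exp_xh=x+h+O(|h|^2)$,
$$N_x\cdot(y-x)\le\Lambda|y-x|^2\qquad\text{for }y\in C\text{ near }x.\tag{1.2}$$

Let $x,x'\in U$ with $t=|x-x'|$ small, and let $\theta<\pi/2$ be the angle between $N_x$ and $N_{x'}$. Choose $h\perp N_{x'}$ with $|h|=t$ and $N_x\cdot h=t\sin\theta$. The point $x'+h$ is within $\Lambda\omega_\Lambda(t)$ of $C$, so
$$N_x\cdot(x'-x)+t\sin\theta\le\Lambda\omega_\Lambda(t).$$
Exchange $x$ and $x'$, add the two inequalities, and use $|N_x-N_{x'}|\le\sqrt2\sin\theta$. This gives
$$|N_x-N_{x'}|\le\Lambda\omega_\Lambda(t)/t.\tag{1.3}$$
Together with (1.2) at $x$ and at $x'$, it follows that $N_x\cdot(x'-x)=o(t)$.

The open segment between an interior point and any point of $C$ consists of interior points. Hence $\partial C$ is locally the radial graph of a continuous function. Moreover, $N_x\cdot x>0$. By the last estimate this function is differentiable, and its differential is a smooth function of $(x,N_x)$. Now (1.3) completes the proof. □

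**Lemma 1.4.** *If $C=\operatorname{clconv}A$ and $S$ is closed and convex, then*
$$C\cap S=\operatorname{clconv}\big((A\cap S)\cup(C\cap\partial S)\big).$$

*Proof.* Let $C'\subset C\cap S$ be the right-hand side. The set $C''=C'\cup(C\setminus S)$ is closed and contains $A$. A segment with endpoints in $C''$ lies in $C$, and its intersection with $S$ is empty or a segment with endpoints in $C'$. Thus $C''$ is convex, and so $C''=C$. □

## 2. MIDPOINT TREES AND THEIR VARIATIONS

This section has two aims. First, we estimate how an iterated midpoint moves when its endpoints and their weights are varied. Then, we turn this estimate into a criterion for flatness.

Fix a compact convex set $K$. Let $K'$ be its closed unit neighborhood, let $D=\operatorname{diam}K'$, and let the sectional curvature on $K'$ be at least $-\kappa^2$. A constant is called *structural* if it depends only on $n$, $D$ and bounds for $|R|$ and $|\nabla R|$ on $K'$.

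Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform random signs. We write $\mathbb E_j$ for the conditional expectation given $\varepsilon_1,\dots,\varepsilon_j$.

**Definition 2.1.** *A tree is a sequence of points $X_0,\dots,X_N$ of $M$ with*
$$X_{j+1}=\exp_{X_j}(\varepsilon_{j+1}v_j),$$
*where $X_j$ and $v_j\in T_{X_j}M$ depend only on $\varepsilon_1,\dots,\varepsilon_j$. The point $X_0$ is the root, and the values of $X_N$ are the leaves.*

Thus each node is the midpoint of its two successors. We put $T_j=\sum_{i<j}|v_i|^2$.

**Lemma 2.2.** *The roots of trees with leaves in $A$ form a dense subset of $\operatorname{clconv}A$. If the leaves lie in $K$, then $\mathbb ET_N\le D^2$.*

*Proof.* Two trees can be brought to the same depth by adding steps with $v_j=0$, and then joined at a new root. So the set of roots contains $A$ and is closed under midpoints. Its closure is therefore convex, which proves the first claim. For the second, sum the inequalities $\mathbb E_jd(X_{j+1},X_0)^2\ge d(X_j,X_0)^2+|v_j|^2$. □

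For $v\in T_xM$, let $\gamma(\tau)=\exp_x(\tau v)$. Define $P(x,v):T_{\gamma(1)}M\to T_xM$ by $P(x,v)w=2Y(0)$, where $Y$ is the Jacobi field along $\gamma$ with $Y(-1)=0$ and $Y(1)=w$. This map is invertible, depends smoothly on $(x,v)$, and sends $\gamma'(1)$ to $v$. If $\gamma([-1,1])\subset K$, then
$$\|P\|\le1,\qquad\|P^{-1}\|\le\cosh(\kappa|v|),\qquad\|P-L\|\le\Lambda|v|^2,\tag{2.1}$$
where $L$ is parallel transport. These follow, respectively, from the convexity of $|Y|$, the Rauch comparison theorem and the Jacobi equation.

For a tree with leaves in $K$, put $P_j=P(X_j,\varepsilon_{j+1}v_j)$ and
$$Q_j=P_0\cdots P_{j-1}:T_{X_j}M\to T_{X_0}M,\qquad B_j=\sum_{i<j}\varepsilon_{i+1}Q_iv_i .$$
Then $B_j$ is a martingale in $T_{X_0}M$, and
$$\|Q_j\|\le1,\qquad\|Q_j^{-1}\|\le e^{\kappa^2T_j/2},\qquad\mathbb E|B_N|^2\le D^2.\tag{2.2}$$

Now we deform the tree. Let $J\in T_{X_N}M$ and $a\in\mathbb R$ be functions of all the signs, with $|J|\le1$ and $|a|\le1$. Write $a_j=\mathbb E_ja$ and $a_{j+1}=a_j+\varepsilon_{j+1}\lambda_j$. For $0\le s\le1/2$, set $X_N^s=\exp_{X_N}(sJ)$. Going backwards, let $\gamma_j(\cdot,s):[-1,1]\to M$ be the geodesic whose endpoint at $\pm1$ is the value of $X_{j+1}^s$ for $\varepsilon_{j+1}=\pm1$. Define
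$$X_j^s=\gamma_j(\tau_j(s),s),\qquad\tau_j(s)=\frac{s\lambda_j}{1+sa_j}.$$
In other words, each leaf is moved by $sJ$ and receives the weight $1+sa$.

**Theorem 2.3.** *There is a structural constant $\Lambda$, independent of $N$, such that for every tree with leaves in $K$ and all $J$, $a$, $s$ as above,*
$$d\Big(X_0^s,\ \exp_{X_0}\big(s\,\mathbb E[Q_NJ+aB_N]\big)\Big)\le\Lambda s^2.$$

*Proof.* All deformed nodes lie in the $1/2$-neighborhood of $K$, which is convex. Dots denote (covariant) derivatives in $s$, and primes denote derivatives in $\tau$. Put $U_j=\dot X_j^s$, and along $\gamma_j$ put
$$v=\gamma_j',\qquad Y=\partial_s\gamma_j,\qquad W=\nabla_sY,\qquad\ell_j=|v|,\qquad\eta_j=\max_\tau|Y'|.$$
At $\tau=\pm1$, the fields $Y$ and $W$ take the two values of $U_{j+1}$ and $\dot U_{j+1}$. At $\tau=\tau_j$,
$$U_j=Y+\dot\tau_jv,\qquad\dot U_j=W+2\dot\tau_jY'+\ddot\tau_jv.\tag{2.3}$$
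Since all weights lie in $[1/2,3/2]$, we have $|\tau_j|\le1/2$, $|\dot\tau_j|\le4|\lambda_j|$ and $|\ddot\tau_j|\le16|\lambda_j|$.

Let $\mathbb E^s$ be the expectation for the probability with density proportional to $1+sa$. Under this probability, $\varepsilon_{j+1}=\pm1$ has conditional probability $(1\pm\tau_j)/2$. All conditional densities are at most $3$, and $\mathbb E_j\sum_{i\ge j}\lambda_i^2\le1$. Arguing also as in Lemma 2.2, with $1-\tau_i^2\ge3/4$, we get
$$\mathbb E_j^s\sum_{i\ge j}\lambda_i^2\le3,\qquad\mathbb E_j^s\sum_{i\ge j}\ell_i^2\le\tfrac43D^2.\tag{2.4}$$

We prove the following statements:

(i) $|U_j|\le1+8D$ at every node.

(ii) $\mathbb E^s\sum_j\eta_j^2\le\Lambda$.

(iii) $|\dot U_0|\le\Lambda$.

(i) By the convexity of $|Y|$ and (2.3),
$$|U_j|\le\mathbb E_j^s|U_{j+1}|+4|\lambda_j|\ell_j.$$
Iterate, and apply $|U_N|\le1$, (2.4) and the Cauchy–Schwarz inequality. This proves (i). It also follows that $|Y|\le1+8D$ along every $\gamma_j$.

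(ii) The Jacobi equation gives $|Y''|\le\Lambda\ell_j^2$. As $\ell_j\le D$, we obtain $\min_\tau|Y'|^2\ge\frac12\eta_j^2-\Lambda\ell_j^2$. Nonpositive curvature gives $(|Y|^2)''\ge2|Y'|^2$, so
$$|Y(\tau_j)|^2\le\mathbb E_j^s|U_{j+1}|^2-\tfrac34\min_\tau|Y'|^2.$$
By (2.3) and (i),
$$|U_j|^2\le\mathbb E_j^s|U_{j+1}|^2-\tfrac38\eta_j^2+\Lambda(\ell_j^2+\lambda_j^2).$$
Taking expectations and summing over $j$ proves (ii).

(iii) Differentiate $Y''+R(Y,v)v=0$ in $s$ and commute derivatives. Since $\nabla_sv=Y'$,
$$-W''-R(W,v)v=(\nabla_vR)(Y,v)Y+(\nabla_YR)(Y,v)v+R(Y',v)Y+3R(Y,v)Y'+R(Y,Y')v.$$
By (i), the right-hand side has norm at most $\Lambda(\ell_j^2+\ell_j\eta_j)$. Because $\langle R(W,v)v,W\rangle\le0$, we have $|W|''\ge-\Lambda(\ell_j^2+\ell_j\eta_j)$ in the sense of distributions. Hence, by (2.3),
$$|\dot U_j|\le\mathbb E_j^s|\dot U_{j+1}|+\Lambda(\ell_j^2+\eta_j^2+\lambda_j^2).$$
The leaves move along geodesics, so $\dot U_N=0$. Now (2.4) and (ii) give (iii).

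At $s=0$, formula (2.3) reads $U_j=\mathbb E_j[P_jU_{j+1}]+\lambda_jv_j$. Therefore, at $s=0$,
$$U_0=\mathbb E[Q_NJ]+\mathbb E\sum_j\lambda_jQ_jv_j=\mathbb E[Q_NJ+aB_N].$$

Thus the curve $t\mapsto\exp_{X_0^t}((s-t)U_0(t))$, $0\le t\le s$, joins the two points in the statement. Its velocity is the value at time $s-t$ of a Jacobi field with initial data $(0,\dot U_0(t))$. If $s\le(2+16D)^{-1}$, the geodesics involved stay in $K'$, and this velocity has norm at most $\Lambda s$. This proves the estimate for such $s$. For larger $s$, it follows from (i) after increasing $\Lambda$. □

**Corollary 2.4.** *Let $C$ be closed and convex, and consider a tree with leaves in $C\cap K$. Suppose that at each leaf a subspace $V\subset T_{X_N}M$, possibly zero, is given such that $d_C(\exp_{X_N}h)\le\omega(|h|)$ for $h\in V$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put*
$$p(\xi)=\mathbb E|\Pi_VQ_N^*\xi|+\mathbb E|\langle\xi,B_N\rangle|,\qquad\xi\in T_{X_0}M.$$
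*Assume that every subspace of dimension $n-k+1$ contains a unit vector $\xi$ with $p(\xi)\ge c$. Then $C$ is $(k,\omega_\Lambda)$-flat at $X_0$, where $\Lambda$ depends only on $c$ and structural constants.*

*Proof.* The function $p$ is the support function of the symmetric compact convex set
$$Z=\{\mathbb E[Q_NJ+aB_N]:\ J\in V,\ |J|\le1,\ |a|\le1\}.$$
By John's theorem, there is a possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset Z\subset\sqrt n\,\mathcal E$. Apply the assumption to the span of its $n-k+1$ shortest axes. It follows that $Z$ contains the ball of radius $c'=c/\sqrt n$ in some $k$-dimensional subspace $F$.

For $J$ and $a$ as in the definition of $Z$, the convexity of $d_C$ gives $d_C(X_0^s)\le\max d_C(X_N^s)\le\omega(s)$. So Theorem 2.3 yields
$$d_C(\exp_{X_0}h)\le\omega(|h|/c')+\Lambda(|h|/c')^2\qquad\text{for }h\in F,\ |h|\le c'/2.$$
For larger $h$, use $d_C(\exp_{X_0}h)\le|h|\le2|h|^2/c'$. □

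**Corollary 2.5.** *Let $C$ be closed and convex, and consider a tree with leaves in $C\cap K$. If $C$ is $(k,\omega)$-flat at $X_N$ with probability at least $1/2$, then $C$ is $(k,\omega_\Lambda)$-flat at $X_0$, with $\Lambda$ structural.*

*Proof.* At the flat leaves take $V$ from Definition 1.2, and elsewhere take $V=0$. By Lemma 2.2, with probability at least $1/4$ we have both $\dim V=k$ and $T_N\le4D^2$.

Let $F\subset T_{X_0}M$ have dimension $n-k+1$ and orthonormal basis $(\xi_i)$. On the event above, there is a unit vector $J\in V$ with $Q_NJ\in F$. By (2.2),
$$\sum_i|\Pi_VQ_N^*\xi_i|\ge\sum_i|\langle\xi_i,Q_NJ\rangle|\ge|Q_NJ|\ge e^{-2\kappa^2D^2}.$$
Hence $p(\xi_i)\ge e^{-2\kappa^2D^2}/(4n)$ for some $i$, and Corollary 2.4 applies. □

## 3. REGULARITY OF CONVEX HULLS AND CONVEX ENVELOPES

We begin with the fact that flatness passes from a set to its closed convex hull.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a Hadamard manifold, and let $A\subset C$ be compact. If $C$ is $(k,\omega)$-flat at every point of $A$, then it is $(k,\omega_\Lambda)$-flat at every point of $K=\operatorname{clconv}A$, where $\Lambda$ is structural.*

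*Proof.* By Corollary 2.5, this holds at the root of every tree with leaves in $A$. These roots are dense in $K$, and flatness is a closed condition. □

**Theorem 3.2.** *Let $\Gamma$ be a compact embedded $C^{1,\alpha}$ hypersurface without boundary in a Hadamard manifold, where $0\le\alpha\le1$. Then the boundary of $\operatorname{clconv}\Gamma$ is a $C^{1,\alpha}$ hypersurface.*

*Proof.* The set $C=\operatorname{clconv}\Gamma$ contains the bounded components of $M\setminus\Gamma$, so it has interior points. Apply Theorem 3.1 with $A=\Gamma$ and $k=n-1$, and then Lemma 1.3. □

For functions, we apply the preceding results in $M\times\mathbb R$.

**Theorem 3.3.** *Let $M$ be a Hadamard manifold and $0\le\alpha\le1$. Let $f:M\to(-\infty,+\infty]$ be proper, continuous as an extended real function, and locally $C^{1,\alpha}$ on the open set $\operatorname{dom}f$. Assume that $f\ge c_1d(o,\cdot)-c_2$ for some $o\in M$ and $c_1,c_2>0$. Then the convex envelope $u$ of $f$ is locally $C^{1,\alpha}$ in the interior of $\operatorname{dom}u$.*

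*Proof.* After adding a constant, we may assume $f\ge c_1d(o,\cdot)$. Then also $u\ge c_1d(o,\cdot)$. Let $C=\operatorname{epi}u$, fix $L>0$, and put $S=M\times(-\infty,L]$. The set $K=C\cap S$ is compact.

The set $\{f\le L\}$ is a compact subset of $\operatorname{dom}f$. Hence there is a modulus $\omega$ of class $\alpha$ such that $C$ is $(n,\omega)$-flat at every $(y,t)\in\operatorname{epi}f\cap S$. The required subspace is the graph of $df(y)$.

Consider a point of $C$ of height less than $L/2$. By (1.1) and Lemmas 1.4 and 2.2, it is a limit of roots of trees in $K$ whose leaves belong to $\operatorname{epi}f$ or have height $L$. Heights are nonnegative, and the height of the root is the mean height of the leaves. So eventually at most half of the leaves have height $L$. By Corollary 2.5, $C$ is $(n,\omega_\Lambda)$-flat at all its points of height less than $L/2$.

Since $L$ is arbitrary, Lemma 1.3 shows that $\partial C$ is locally $C^{1,\alpha}$. Over the interior of $\operatorname{dom}u$, it is the graph of the locally Lipschitz function $u$. Its tangent planes there are not vertical, and the result follows. □

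In the next theorem the leaves can move only along a submanifold of codimension two. The missing direction is supplied by the variation of the weights.

**Theorem 3.4.** *Let $\Omega$ be a bounded convex domain in a Hadamard manifold, whose boundary is smooth and has positive principal curvatures. Let $\varphi\in C^{1,\alpha}(\partial\Omega)$, where $0\le\alpha\le1$. Put $f=\varphi$ on $\partial\Omega$ and $f=+\infty$ elsewhere. Then the convex envelope $u$ of $f$ is locally $C^{1,\alpha}$ in $\Omega$.*

*Proof.* There is a smooth function $\rho$ on $\overline\Omega$ with $\operatorname{Hess}\rho>0$ and $\rho=0$ on $\partial\Omega$. Indeed, $-d_{\partial\Omega}+d_{\partial\Omega}^2$ has positive Hessian in a collar of the boundary. One takes a regularized maximum of this function and $-t+t^2d(o,\cdot)^2$, with $t>0$ small.

Let $C=\operatorname{epi}u$ and let $A$ be the graph of $\varphi$. By (1.1), $C$ is the union of the upward rays from the points of $\operatorname{clconv}A$. Thus $\operatorname{dom}u=\overline\Omega$, and the graph of $u$ lies in $\operatorname{clconv}A$.

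We first prove flatness over $\{\rho=-\delta\}$, for small $\delta>0$. Consider a tree in $M$ with leaves in $\partial\Omega$ and $\delta/2\le-\rho(X_0)\le2\delta$. For a unit vector $\xi\in T_{X_0}M$, put $\xi_j=Q_j^*\xi$ and $b_j=\langle\xi,B_j\rangle$. Let $\Pi$ be the orthogonal projection onto $T\partial\Omega$. We claim that
$$\mathbb E|\Pi\xi_N|+\mathbb E|b_N|\ge c\delta,\tag{3.1}$$
where $c$ and the required smallness of $\delta$ do not depend on the tree or on $\xi$.

Since $\operatorname{Hess}\rho>0$, we have $\mathbb ET_N\le\Lambda\delta$. The upper bound for the Hessian of the squared distance then gives $\mathbb Ed(X_N,X_0)^2\le\Lambda\delta$. Put $r=\delta^{2/5}$. Let $\sigma$ be the first $j<N$ such that $d(X_j,X_0)>r$ or $T_{j+1}>r^2$, and let $\sigma=N$ if there is none. This is a stopping time. As $d(X_j,X_0)^2$ is a submartingale, the inequalities of Doob and Markov give
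$$\mathbb P(\sigma<N)\le\Lambda\delta^{1/5}.$$

For $j<\sigma$, the segment from $X_j$ to $X_{j+1}$ lies within $2r$ of $X_0$. On that ball, the vector field $F(y)=-\exp_y^{-1}X_0$ satisfies
$$|F|\le2r,\qquad\nabla F=\mathrm{Id}+O(r^2),\qquad\nabla^2F=O(r).$$
Put $q_j=\langle\xi_j,F(X_j)\rangle$. By (2.1) and Taylor's formula, for $j<\sigma$,
$$q_{j+1}-q_j=\varepsilon_{j+1}\langle\xi_j,\nabla_{v_j}F\rangle+O(r|v_j|^2),\qquad b_{j+1}-b_j=\varepsilon_{j+1}\langle\xi_j,v_j\rangle.$$
So $q_\sigma-b_\sigma$ is the sum of a martingale with increments $O(r^2|v_j|)$ and a term $O(rT_N)$. Hence
$$\mathbb E|q_\sigma|\le\mathbb E|b_\sigma|+\Lambda(r^2\sqrt\delta+r\delta)\le\mathbb E|b_N|+\Lambda\delta^{13/10}.\tag{3.2}$$

On the event $\sigma=N$, we have $|\xi_N|\ge1/2$ by (2.2). The convexity of $\rho$ gives
$$\langle\operatorname{grad}\rho,F\rangle(X_N)\ge\rho(X_N)-\rho(X_0)\ge\delta/2.$$
Thus the component of $F(X_N)$ normal to $\partial\Omega$ is at least $c\delta$. Splitting $\xi_N$ into its normal and tangential parts, we obtain $|q_N|\ge c\delta/2-|\Pi\xi_N|$ on this event. Together with (3.2), this proves (3.1).

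Now take a tree in $M\times\mathbb R$ with leaves in $A$ and root close to $(x,u(x))$, where $\rho(x)=-\delta$. Let $V$ be the tangent space of $A$ at the leaf. The maps $Q_j$ and the martingale $B_j$ split along the product, and $d\varphi$ is bounded. So (3.1) gives $p(\xi,0)\ge c\delta$ for all unit vectors $\xi$. Every two-dimensional subspace contains a unit vector of the form $(\xi,0)$. By Corollary 2.4 and passage to the limit, $C$ is $(n,\omega)$-flat along the graph $A'$ of $u$ over $\{\rho=-\delta\}$, for some $\omega$ of class $\alpha$.

The set $A'$ is compact. By Lemma 1.4 with $S=\{\rho\le-\delta\}\times\mathbb R$, the graph of $u$ over $\{\rho\le-\delta\}$ lies in $\operatorname{clconv}A'$. Theorem 3.1 and Lemma 1.3 show that this graph is locally $C^{1,\alpha}$ over $\{\rho<-\delta\}$. Since $u$ is locally Lipschitz and $\delta$ is arbitrarily small, the proof is complete. □

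Next we vary only the weights, so that no regularity of the set is needed. For a compact set $A$, let $\operatorname{Seg}A$ be the union of all geodesic segments with endpoints in $A$. It is compact and contains $A$.

**Theorem 3.5.** *Let $A$ be a compact subset of a Hadamard manifold $M$, and let $C=\operatorname{clconv}A$. For every $\delta>0$ there is $\Lambda$ such that $C$ is $(2,\Lambda t^2)$-flat at every $x\in C$ with $d_{\operatorname{Seg}A}(x)>\delta$. In particular, if $\dim M=3$ and $C$ has interior points, then $\partial C\setminus\operatorname{Seg}A$ is a locally $C^{1,1}$ surface.*

*Proof.* We use Corollary 2.4 with $K=C$, $V=0$, $\omega=0$ and $k=2$. It suffices to verify its assumption, with a single constant $c$, for all trees with leaves in $A$ and $d_{\operatorname{Seg}A}(X_0)>\delta$.

Suppose this is impossible. Then for arbitrarily small $\eta>0$, there are such a tree and a unit vector $e\in T_{X_0}M$ with $\mathbb E|B_N^\perp|\le\eta$, where $\perp$ denotes the component orthogonal to $e$. We show that the leaves concentrate near the geodesic line $\ell=\exp_{X_0}(\mathbb Re)$.

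Write $Q_jv_j=\beta_je+z_j$ with $z_j\perp e$, and put $b_j=\langle B_j,e\rangle$. Fix $L>1$. Let $\sigma$ be the first $j$ with $T_j>L$ or $|B_j|>L$, and let $\sigma=N$ if there is none. Then $\mathbb P(\sigma<N)\le2D^2/L$ and $|B_\sigma|\le L+D$. Therefore
$$\mathbb E\sum_{j<\sigma}|z_j|^2=\mathbb E|B_\sigma^\perp|^2\le(L+D)\,\mathbb E|B_\sigma^\perp|\le(L+D)\eta.\tag{3.3}$$

Put $e_j=Q_j^{-1}e$ and $m_j=Q_j^{-1}z_j$, so that $v_j=\beta_je_j+m_j$. Let $\Phi$ be the geodesic flow on $TM$, and identify $TM$ with $\mathbb R^{2n}$ by a global chart. Define $Y_j=\Phi_{-b_j}(X_j,e_j)$. Then
$$Y_{j+1}=H(X_j,e_j,b_j;\ \varepsilon_{j+1}\beta_j,\ \varepsilon_{j+1}m_j),$$
where $H$ is the smooth map
$$H(x,w,b;\beta,m)=\Phi_{-b-\beta}\big(\exp_xv,\ P(x,v)^{-1}w\big),\qquad v=\beta w+m.$$

When $m=0$, the pair in parentheses equals $\Phi_\beta(x,w)$. So $H(x,w,b;\beta,0)=\Phi_{-b}(x,w)$ for every $\beta$. By (2.2), for $j<\sigma$ the arguments of $H$ lie in a compact set depending only on $L$ and $C$, and $|m_j|\le\Lambda_L|z_j|$. Hence
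$$Y_{j+1}-Y_j=\varepsilon_{j+1}\,\partial_mH(X_j,e_j,b_j;0,0)\,m_j+O_L(|z_j||v_j|).$$
The first term is a martingale increment. By (3.3), Lemma 2.2 and the Cauchy–Schwarz inequality, $\mathbb E|Y_\sigma-Y_0|\le\Lambda_L\sqrt\eta$.

The base point of $\Phi_{b_\sigma}(Y_\sigma)$ is $X_\sigma$, while that of $\Phi_{b_\sigma}(Y_0)$ lies on $\ell$. Consequently,
$$\mathbb Ed_\ell(X_N)\le\Lambda_L\sqrt\eta+2D^3/L.$$
Since $L$ is arbitrary, $\mathbb Ed_\ell(X_N)\to0$ as $\eta\to0$.

Along a subsequence, the roots converge to a point $x$ with $d_{\operatorname{Seg}A}(x)\ge\delta$, the lines converge to a line $\ell_\infty$, and the laws of $X_N$ converge to a probability measure $\mu$ on $A\cap\ell_\infty$. Let $I\subset\operatorname{Seg}A$ be the smallest segment containing $A\cap\ell_\infty$. The function $d_I$ is convex, so $d_I(X_0)\le\mathbb Ed_I(X_N)$. In the limit, $d_I(x)\le\int d_I\,d\mu=0$, which is a contradiction.

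The last assertion follows from Lemma 1.3. □

In particular, if the closed convex hull of finitely many points in a Hadamard $3$-manifold has interior points, then its boundary is locally $C^{1,1}$ outside finitely many geodesic segments. A Euclidean tetrahedron shows that these segments must be excluded.

## 4. APPLICATION AND EXAMPLE

We first apply the results to the homogeneous Monge–Ampère equation. Then, we give an example showing that the dependence on $\nabla R$ in Theorem 3.1 cannot simply be dropped.

**Corollary 4.1.** *Let $f$ and $u$ be as in Theorem 3.3 or Theorem 3.4, with $\alpha=1$. In the interior of $\operatorname{dom}u$, the monotone vector field $\partial u$ is single-valued and locally Lipschitz, and*
$$\det\operatorname{Hess}u=0\quad\text{almost everywhere on }\{u<f\}.$$
*In the case of Theorem 3.4, $u$ is continuous on $\overline\Omega$ and equals $\varphi$ on $\partial\Omega$.*

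*Proof.* The first assertion restates the $C^{1,1}$ regularity, which also shows that $u$ is twice differentiable almost everywhere. Suppose that at such a point $x$ we have $u(x)<f(x)$ and all eigenvalues of $\operatorname{Hess}u(x)$ are at least $4\lambda>0$. Near $x$, the function
$$q(y)=u(x)+\langle\operatorname{grad}u(x),\exp_x^{-1}y\rangle+\lambda d(x,y)^2$$
is convex, and $u\ge q+\frac\lambda2d(x,\cdot)^2$. On a small ball about $x$, replace $u$ by $\max\{u,q+t\}$. For small $t>0$, this gives a larger lower semicontinuous convex minorant of $f$, which is impossible.

For the last assertion, extend $\varphi$ to a $C^{1,1}$ function on $\overline\Omega$. For large $\Lambda$, the function $\varphi+\Lambda\rho$ is convex and $\varphi-\Lambda\rho$ is concave. Hence $u$ lies between them. □

**Example 4.2.** Fix $\alpha\in(0,1]$. We construct Hadamard metrics $g_\delta$ on $\mathbb R^3$, for $0<\delta\le1$, and one smooth closed surface $\Gamma$. The metrics have sectional curvature in $[-3,0]$ and are uniformly bounded in $C^2$ on compact sets. Nevertheless, there is no $\Lambda$ such that all the hulls of $\Gamma$ are everywhere $(2,\Lambda t^{1+\alpha})$-flat.

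Choose $1<p<1+\alpha$. All constants below are independent of $\delta$. In coordinates $(x,y,z)$, put
$$r^2=y^2+z^2,\qquad\psi(y,z)=(r^2+\delta^2)^{p/2}-\delta^p.$$
The derivatives of $\psi$ of order $j\le2$ are bounded by $\Lambda r^{p-j}$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
$$g_\delta=G^2dx^2+dy^2+dz^2,\qquad G=1+r^2+\chi(r/r_1)\,z\psi .$$
For small $r_1$, the Euclidean Hessian of $G$ in $(y,z)$ has eigenvalues in $[1,3]$, and $G\ge1$. By the curvature formula for warped products [4], $g_\delta$ is a Hadamard metric with curvature in $[-3,0]$. The $x$-axis and the $y$-axis are geodesics. The function $r$ is the distance to the $x$-axis, so the tubes $\{r\le r_0\}$ are convex.

Let $s(y)=\psi(y,0)$. Direct computation gives
$$ys'\ge ps,\qquad(s')^2\le\tfrac2{p-1}\,ss''.$$
Let $\theta(x)$ be smooth and supported in $(-1,1)$, with $0\le\theta\le1$ and $\theta(0)=1$. For small $a>0$, put
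$$w=y^2+a\,\theta(x)^2s(y),\qquad\phi=z+w.$$
We claim that $S=\{\phi\le0,\ r\le r_0\}$ is convex when $a$ and $r_0$ are small.

Consider the region where $\phi\ge0$ and $r\le r_0$. There $G_z\ge2z+s\ge s-2w$. Since $yw_y\ge pw$ and $|G_y-2y|\le p|y|r^{p-1}$, we also have $G_yw_y\ge2w$. Thus $G_yw_y+G_z\ge s$. For $h=(h_1,h_2,h_3)$,
$$\begin{aligned}\operatorname{Hess}\phi(h,h)={}&\big(w_{xx}+G(G_yw_y+G_z)\big)h_1^2+2w_{xy}h_1h_2+w_{yy}h_2^2\\&-2G^{-1}w_xh_1(G_yh_2+G_zh_3).\end{aligned}$$
Here $|w_x|+|w_{xx}|\le\Lambda as$ and $w_{yy}=2+a\theta^2s''$. Moreover,
$$2|w_{xy}h_1h_2|\le a\theta^2s''h_2^2+\Lambda ash_1^2.$$
Substituting $h_3=d\phi(h)-w_xh_1-w_yh_2$, we obtain
$$\operatorname{Hess}\phi(h,h)\ge(1-\Lambda a)sh_1^2+h_2^2-d\phi(h)^2\ge-d\phi(h)^2.$$
Therefore $\max\{e^\phi,1\}$ is convex on the tube, which proves the claim.

Let $\Gamma$ be the union of the two Euclidean spheres of radius $r_0/4$ centered at $(\pm2,0,-r_0/4)$. Its closed convex hull $C_\delta$ for $g_\delta$ lies in $S$. It contains the points $(\pm2,0,0)$, and hence the origin.

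Suppose that $C_\delta$ is $(2,\Lambda t^{1+\alpha})$-flat at the origin. Since $C_\delta\subset\{\phi\le0\}$, the corresponding plane must be $\{z=0\}$. The functions $\phi$ are uniformly Lipschitz near the origin. So, for small $y$,
$$c\,s(y)\le d_{C_\delta}(0,y,0)\le\Lambda|y|^{1+\alpha}.$$
As $\delta\to0$, we have $s(y)\to|y|^p$. Since $p<1+\alpha$, no single $\Lambda$ works for all $\delta$.

Thus each hull has $C^{1,1}$ boundary by Theorem 3.2, but curvature bounds, the diameter and the geometry of $\Gamma$ do not control its flatness of any order $1+\alpha>1$.
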